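# Adaptive Manpower Planning under Uncertainty: A Linear Pipeline Reformulation for Integer Workforces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaillet, Loke and Sim showed that entropic risk constraints on a workforce with Binomial attrition have an exponential conic reformulation, provided that integrality is relaxed and retention proportions are fixed in advance. We remove both provisos, at the price of an explicit additive error. For *pipeline-wise* policies, which may react arbitrarily to a cohort's own history, a linear program of polynomial size describes the attainable targets, including dismissal thresholds. Every such policy that meets the targets makes the program feasible. Every feasible solution yields an integer policy whose error, at a fixed risk level, does not grow with headcount. The program is feasible whenever the conic model is, and its risk level can be smaller by an arbitrarily large factor. For fully adaptive policies, the attainable targets remain polyhedral up to an error independent of headcount, but optimizing over them is NP-hard. If there are no dismissal thresholds and each cohort has a constant positive attrition rate, the linear program's risk level is at most $T$ times the fully adaptive optimum, where $T$ is the horizon.

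## 1. Introduction

A manpower plan commits an organization to targets on productivity, budget and headcount for several years. Resignations then move the workforce away from the plan, and Human Resource (HR) departments respond. When a cohort has lost more people than expected, they keep those who remain. When it has lost fewer, they move more people on. A model that excludes such responses can overstate the risk of missing the targets. This paper asks how much of this adaptivity a tractable model can include, when employees are counted in whole numbers.

### Literature Review

The classical approach to manpower planning uses Markov models (Bartholomew et al. 1991). Adaptive hiring has been studied under expected cost. Gans and Zhou (2002) obtain hire-up-to policies, and Chen et al. (2026) prove that $(s,S)$ hiring is optimal for one employee type with Binomial turnover and fixed recruitment costs.

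The closest work is Jaillet, Loke and Sim (2022), henceforth JLS. We use the statement numbers of their manuscript *Strategic Manpower Planning under Uncertainty*. They track time-in-grade and control many targets at once through the index of Aumann and Serrano (2008). Their main results (Theorems 1 and 2, with Proposition 6 for dismissals) reformulate the constraints using exponential cones. The reformulation has two restrictions. It applies the Binomial moment generating function to fractional numbers of employees, and it fixes the retained proportion of each cohort at time zero. For adaptive problems with exponential utility and exogenous uncertainty, Chen and Sim (2025) develop conic approximations based on decision rules. We know of no earlier reformulation of the JLS model with a guarantee against the best adaptive policy.

Several of our tools are borrowed. Pipeline invariance is due to JLS. The linear sharing of risk between exponential utilities goes back to Borch (1962) and Wilson (1968). Elimination of recourse variables is used in robust optimization by Zhen et al. (2018). Replacing a sum of exponentials by its largest term is standard in risk-sensitive control (Whittle 1990), and Dupuis et al. (2018) study a many-agent limit in that field. Our hardness proof maximizes a convex function of the loads in a set cover, as in Halperin and Karp (2005).

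### Contributions

Consider $N$ cohorts, $J$ constraints with coefficients bounded by $\bar a$, horizon $T$ and risk level $k$.

1. **A linear reformulation for adaptive integer policies.** A linear program of polynomial size describes the targets attainable by pipeline-wise policies (Theorems 1 and 2). One direction has no error. The other has error at most $\bar a+k\log(1+JT)$ per cohort. In general, no convex description of a cohort's attainable set can reduce this to $o(k)$ (Proposition 2).
2. **A strict improvement on the conic model.** The program's risk level is never above that of JLS, and the ratio between the two is unbounded (Proposition 1).
3. **Fully adaptive policies.** A polyhedral description with error independent of headcount holds for all policies (Theorem 3), but optimizing to the accuracy of Theorem 2 is NP-hard (Proposition 3). Without dismissal thresholds, and with positive attrition rates, our program approximates the fully adaptive risk level within an explicit factor (Theorem 4).

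### Notation

Let $[N]=\{1,\dots,N\}$ and $[N]_0=\{0\}\cup[N]$. A tilde marks a random variable, $\mathbf 1$ is the vector of ones, and $\min\emptyset=\infty$.

## 2. Manpower Planning under Uncertainty

A *pipeline* is a cohort of employees who entered the same grade in the same period. Pipeline $i\in[N]$ opens at time $o_i\in[T]_0$. If $o_i=0$, it consists of $n_i$ incumbents. If $o_i\ge1$, it consists of newcomers, whose number is a decision, and we set $n_i=0$.

### HR Decisions

Let $\tilde s_{it}$ be the stock of pipeline $i$ at the end of period $t$. In period $t>o_i$, the planner retains an integer number $\tilde x_{it}$ of these employees in their grade. The others are promoted or dismissed. Resignations follow.

**Assumption 1.** *Let $\mathcal F_t$ be the history up to and including the decisions of period $t$. Given $\mathcal F_t$, retained employees resign independently, and each member of pipeline $i$ stays with probability $q_{it}\in(0,1]$.*

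Thus

$$0\le\tilde x_{it}\le\tilde s_{i,t-1},\qquad \tilde s_{it}\sim\mathrm{Bin}(\tilde x_{it},q_{it})\qquad\forall t>o_i. \tag{1}$$

For $t\le o_i$ we put $q_{it}=1$ and $\tilde s_{it}=\tilde x_{it}$. This number is the opening size when $t=o_i$ and zero before.

A *policy* chooses integer decisions from the observed history, possibly with randomization, and admits a bounded number of newcomers. We call this unrestricted class *fully adaptive*. A policy is *pipeline-wise* if the decisions for each pipeline depend only on that pipeline's history and its own independent random seed. The number of newcomers then does not react to other pipelines, which is also the case in JLS.

### Target-Meeting Constraints

Constraint $j\in[J]$ concerns a period $t_j\in[T]$ and asks that $\tilde z_j=\sum_i\tilde z_{ij}$ stay below a target $G_j$. Each nonzero term has one of two forms:

- a *stock term* $\tilde z_{ij}=a_{ij}\tilde s_{i,t_j}$, with $a_{ij}\neq0$ and $t_j\ge o_i$;
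- a *removal term* $\tilde z_{ij}=a_{ij}(\tilde s_{i,t_j-1}-\tilde x_{i,t_j})$, with $a_{ij}>0$ and $t_j>o_i$.

Each pipeline has at most one removal term per period. Let $\bar a=\max|a_{ij}|$.

This covers all the constraints of JLS, with their normalization parameters absorbed into the coefficients. Productivity, headcount, budget and span of control use only stock terms. A dismissal threshold adds the removal terms of one grade and subtracts the newcomers to the next.

### Decision Criterion

For $k>0$, let $C_k[\tilde z]=k\log\mathbb E\exp(\tilde z/k)$. This functional is monotone, convex, additive over independent variables, nonincreasing in $k$, and at least $\mathbb E\tilde z$. Its conditional version satisfies the tower property. A policy *attains $\boldsymbol G$ at level $k$* if

$$C_k[\tilde z_j]\le G_j\qquad\forall j\in[J]. \tag{2}$$

Then $\mathbb P[\tilde z_j>G_j+\phi]\le e^{-\phi/k}$ for all $\phi\ge0$. The *risk level* of a policy or a model is the infimum of the $k$ at which it meets the targets.

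## 3. Tractable Linear Optimization Model

### Pipeline Invariance

Fix $k>0$ and define the relay function $\rho(y;q)=k\log(1-q+qe^{y/k})$. It is increasing in $y$, has the sign of $y$, and satisfies

$$qy\le\rho(y;q),\qquad|\rho(y;q)|\le|y|,\qquad\rho(\rho(y;q');q)=\rho(y;qq').$$

The Binomial moment generating function gives the following form of the invariance property of JLS. It needs no relaxation, because $\tilde x_{it}$ is an integer.

**Property 1 (Pipeline Invariance).** *Under any policy, for all $\boldsymbol y\in\mathbb R^N$,*

$$C_k\Big[\sum_i y_i\tilde s_{it}\,\Big|\,\mathcal F_t\Big]=\sum_i\rho(y_i;q_{it})\,\tilde x_{it}. \tag{3}$$

We first treat one pipeline. Drop the index $i$, count time from its opening so that $q_0=1$, and write $\rho_t(y)=\rho(y;q_t)$. If necessary, pad the horizon to $T$ with periods that have no terms.

Let $\mathcal S^+$ and $\mathcal S^-$ index the stock terms with positive and negative coefficients $a_j$. Let $\mathcal D\subseteq[T]$ be the periods with a removal term, and let $b_t>0$ be its coefficient. We give each stock term a *budget* $c_j$ and each removal term a budget $e_t$, and ask which budgets can bound the values of $C_k$.

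Equation (3) moves a term backwards across a round of resignations. Two further observations move it backwards across an unknown decision. If $\alpha<0$, then $\alpha s\le\alpha x$, because $x\le s$. If $\alpha,b>0$ and $\lambda=b/(\alpha+b)$, then

$$\lambda\alpha s=\lambda\,(\alpha x)+(1-\lambda)\,b(s-x). \tag{4}$$

In other words, any surplus must be either kept or removed, so the two budgets must share its risk.

Accordingly, for $j\in\mathcal S^-$ let $r_j=0$. For $j\in\mathcal S^+$, let $r_j$ be the last period $t\le t_j$ with $t\notin\mathcal D$. Start from $\alpha_{j,t_j}=\rho_{t_j}(a_j)$ and $w_{j,t_j}=c_j$. For $t=t_j,\dots,r_j+1$, define

$$\lambda_{jt}=\begin{cases}1&j\in\mathcal S^-\\ b_t/(\alpha_{jt}+b_t)&j\in\mathcal S^+\end{cases}\qquad
\begin{aligned}\alpha_{j,t-1}&=\rho_{t-1}(\lambda_{jt}\alpha_{jt}),\\ w_{j,t-1}&=\lambda_{jt}w_{jt}+(1-\lambda_{jt})e_t.\end{aligned} \tag{5}$$

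The term in $e_t$ is absent when $j\in\mathcal S^-$. Each $\alpha_{jt}$ is a constant with the sign of $a_j$ and $|\alpha_{jt}|\le\bar a$. Each $w_{jt}$ is linear in the budgets. Hence the following system is linear in $(\boldsymbol m,\boldsymbol c,\boldsymbol e)$:

$$\begin{aligned}
&m_0\ge0,\ \text{ with } m_0=n\text{ for incumbents},\\
&0\le m_t\le q_{t-1}m_{t-1}&&\forall t\in[T],\\
&b_t(q_{t-1}m_{t-1}-m_t)\le e_t&&\forall t\in\mathcal D,\\
&\alpha_{jt}m_t\le w_{jt}&&\forall j\in\mathcal S^+\cup\mathcal S^-,\ r_j\le t\le t_j.
\end{aligned} \tag{6}$$

**THEOREM 1 (Adaptive Pipeline Reformulation).** *Under Assumption 1, for every $k>0$:*

*(a) Under any policy, the values $m_t=\mathbb E\tilde x_t$, $c_j=C_k[a_j\tilde s_{t_j}]$ and $e_t=C_k[b_t(\tilde s_{t-1}-\tilde x_t)]$ satisfy (6).*

*(b) For any solution of (6), there is an integer policy, using only the pipeline's own stock, under which $C_k$ of every term exceeds its budget by at most*

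$$\varepsilon=\bar a+\min\Big\{k\log(1+JT),\ \frac{\bar a^2m_0}{8k}\Big\}. \tag{7}$$

*Proof.* See Appendix A.1. □

The policy behind the first bound in (7) is explicit. It takes $\tilde x_0=\lfloor m_0\rfloor$ and $\tilde x_t=\min\{\tilde s_{t-1},\lfloor\psi_t(\tilde s_{t-1})\rfloor\}$, where

$$\psi_t(s)=\begin{cases}m_t&t\notin\mathcal D,\\[2pt]
\max\Big\{m_t,\ \displaystyle\min_{j\in\mathcal S^+:\ r_j<t\le t_j}\frac{w_{jt}-e_t+b_ts}{\alpha_{jt}+b_t}\Big\}&t\in\mathcal D.\end{cases} \tag{8}$$

REMARK 1. Rule (8) keeps everyone up to a quota $m_t$. Without a dismissal threshold, it removes the whole excess. With one, it splits a large excess between retention and removal in the proportions given by (4).

Now let $\mathrm{LP}(k)$ consist of system (6) for every pipeline, together with the requirement that the budgets of the terms of constraint $j$ sum to at most $G_j$, for each $j$. If there are $B$ nonzero terms, it has $O(T(N+B))$ variables and linear constraints.

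**THEOREM 2.** *Under Assumption 1, for every $k>0$:*

*(a) If a pipeline-wise policy attains $\boldsymbol G$ at level $k$, then $\mathrm{LP}(k)$ is feasible.*

*(b) If $\mathrm{LP}(k)$ is feasible, then an integer pipeline-wise policy attains $\boldsymbol G+\Delta(k)\mathbf 1$ at level $k$, where*

$$\Delta(k)=N\big(\bar a+k\log(1+JT)\big).$$

*Proof.* Under a pipeline-wise policy the pipelines are independent, so $C_k[\tilde z_j]=\sum_iC_k[\tilde z_{ij}]$. Apply the corresponding part of Theorem 1 to each pipeline. □

Since $\Delta(k)$ does not depend on headcount, the reformulation is exact for large organizations.

**Corollary 1.** *$\mathrm{LP}(k)$ is feasible for $(\boldsymbol n,\boldsymbol G)$ if and only if, for every $\delta>0$ and all sufficiently large integers $\nu$, some pipeline-wise policy attains $\nu(\boldsymbol G+\delta\mathbf 1)$ at level $k$ from the initial stock $\nu\boldsymbol n$.*

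*Proof.* The real pairs $(\boldsymbol n,\boldsymbol G)$ for which $\mathrm{LP}(k)$ is feasible form a projection of a polyhedral cone, hence a closed cone. If $(\boldsymbol n,\boldsymbol G)$ lies in it, apply Theorem 2(b) to $(\nu\boldsymbol n,\nu\boldsymbol G)$ with $\nu\delta\ge\Delta(k)$. Conversely, Theorem 2(a) places $(\boldsymbol n,\boldsymbol G+\delta\mathbf 1)$ in the cone for every $\delta>0$. Let $\delta\downarrow0$. □

### 3.1. Solving the Model

Because $C_k$ is nonincreasing in $k$, Corollary 1 shows that feasibility of $\mathrm{LP}(k)$ is monotone in $k$. Its risk level can therefore be found by bisection. To guarantee (2) for the actual workforce at a chosen $k$, solve $\mathrm{LP}(k)$ with targets $\boldsymbol G-\Delta(k)\mathbf 1$.

With $L$ grades and at most $M$ years in grade, one target needs $O(LMT)$ linear inequalities. This is the same order as the number of exponential cones that JLS need for it.

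## 4. The Value of Adaptivity

### Comparison with the Conic Model

JLS choose proportions $p_t\in[0,1]$ and real opening sizes $m_0$, and formally set $\tilde x_t=p_t\tilde s_{t-1}$. Once their change of variables is undone, their reformulation gives each term the value $m_0y_0$, where

$$y_{t-1}=p_t\,\rho_t(y_t). \tag{9}$$

The recursion starts from $y_{t_j}=a_j$ for a stock term, and from $y_{t-1}=b_t(1-p_t)$ for a removal term in period $t$. Their model is feasible at level $k$ if, for some choice, these values sum to at most $G_j$ in each constraint $j$.

**Proposition 1 (Strict Improvement).** *If the JLS model is feasible at level $k$, then so is $\mathrm{LP}(k)$. For every $A\ge1$, there is an instance with one pipeline, $T=2$ and $q_1=q_2=1/2$ in which an integer pipeline-wise policy attains the targets exactly at level $1$, while the JLS model is infeasible at every level below $A/17$.*

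*Proof.* See Appendix A.2. □

The error in Theorem 1 reflects a real nonconvexity of the adaptive problem. Call a budget vector *attainable* if some policy keeps $C_k$ of each term within its budget.

**Proposition 2 (An Error of Order $k$ Is Necessary).** *Consider a pipeline of newcomers with $q_1=1/2$, $q_2=1$ and the three terms $\tilde s_0$, $\tilde s_2$, $-\tilde s_2$. There is $\delta>0$ such that, for all sufficiently large $k$, no convex set $\mathcal K\subseteq\mathbb R^3$ contains every attainable vector and has all of $\mathcal K+\delta k\mathbf 1$ attainable.*

*Proof.* See Appendix A.3. □

REMARK 2. For every $k$, (7) gives $\varepsilon\le\bar a\big(1+\sqrt{m_0\log(1+JT)/8}\big)$. The reformulation is most informative when $k$ is small compared with $\bar a\sqrt{m_0}$. For larger $k$, the error can be as large as the risk premium itself, and (9) remains the more accurate tool for evaluating a proportional policy.

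### Fully Adaptive Policies

A fully adaptive planner can also hire into one grade in response to resignations in another. Convexity survives this extension.

**THEOREM 3.** *Under Assumption 1, fix $k>0$ and all data other than $(\boldsymbol n,\boldsymbol G)$. There are a polyhedral cone $\mathcal P$ and a finite constant $\Delta^*$, neither depending on $(\boldsymbol n,\boldsymbol G)$, such that:*

*(a) If any policy attains $\boldsymbol G$ at level $k$, then $(\boldsymbol n,\boldsymbol G)\in\mathcal P$.*

*(b) If $(\boldsymbol n,\boldsymbol G)\in\mathcal P$, then a deterministic integer Markov policy attains $\boldsymbol G+\Delta^*\mathbf 1$ at level $k$.*

*Proof.* See Appendix A.4. □

Tractability, however, does not survive. Let $\omega=\inf\max_j(C_k[\tilde z_j]-G_j)$ be the least uniform relaxation of the targets. When the infimum is over pipeline-wise policies, Theorem 2 determines it within $\Delta(k)$.

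**Proposition 3 (Hardness).** *Fix a polynomial $P$ and $\eta\in(0,1]$, and let $n=\max_in_i$. When the infimum is over all policies, it is NP-hard to compute $\omega$ within $P(N+J)\,n^{1-\eta}$. This holds even for $T=2$, $k=1$, only stock terms with coefficients $\pm1$, and $n$ written in unary.*

*Proof.* See Appendix A.5. □

The linear program nevertheless gives a guarantee against all policies.

**THEOREM 4.** *Under Assumption 1, suppose that there are no removal terms and that $q_{it}<1$ for all $t>o_i$. Let $\kappa\ge1$ satisfy*

$$1-q_{i,o_i+1}\cdots q_{it}\le\kappa\,(1-q_{it})\qquad\forall i,\ \forall t>o_i.$$

*If any policy attains $\boldsymbol G$ at level $k$, then $\mathrm{LP}(\kappa k)$ is feasible. Hence a pipeline-wise policy attains $\boldsymbol G+\Delta(\kappa k)\mathbf 1$ at level $\kappa k$.*

*Proof.* See Appendix A.6. □

REMARK 3. If attrition rates are constant or nondecreasing along each pipeline, one may take $\kappa=T$. The conic model admits no such factor: the instances of Proposition 1 satisfy the hypotheses with $\kappa=3/2$.

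## 5. Conclusions

Pipeline invariance does not require fractional employees or proportions fixed in advance. Combined with risk sharing, it describes all pipeline-wise integer policies by a linear program, up to an error independent of headcount. The same approach gives a polyhedral description for fully adaptive policies, although optimizing over them is NP-hard. We leave open whether an efficient approximation against all policies exists when dismissal thresholds are present, and how rule (8) performs on personnel data.

## References

Aumann, R.J., R. Serrano. 2008. An economic index of riskiness. *Journal of Political Economy* **116**(5) 810–836.

Bartholomew, D.J., A.F. Forbes, S.I. McClean. 1991. *Statistical Techniques for Manpower Planning*. 2nd ed. Wiley.

Borch, K. 1962. Equilibrium in a reinsurance market. *Econometrica* **30**(3) 424–444.

Chen, L., M. Sim. 2025. Robust CARA optimization. *Operations Research*. doi:10.1287/opre.2021.0654.

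Chen, Z., R. Rossi, B. Martin-Barragan, S.A. Tarim. 2026. The optimality of an $(s,S)$ hiring policy on a workforce planning problem with fixed recruitment costs and binomial turnover. arXiv:2607.28171.

Dupuis, P., V. Laschos, K. Ramanan. 2018. Exit time risk-sensitive control for systems of cooperative agents. arXiv:1807.06484.

Gans, N., Y-P. Zhou. 2002. Managing learning and turnover in employee staffing. *Operations Research* **50**(6) 991–1006.

Garey, M.R., D.S. Johnson. 1979. *Computers and Intractability*. Freeman.

Halperin, E., R.M. Karp. 2005. The minimum-entropy set cover problem. *Theoretical Computer Science* **348** 240–250.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Jaillet, P., G.G. Loke, M. Sim. 2022. Strategic workforce planning under uncertainty. *Operations Research* **70**(2) 1042–1065.

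Whittle, P. 1990. *Risk-Sensitive Optimal Control*. Wiley.

Wilson, R. 1968. The theory of syndicates. *Econometrica* **36**(1) 119–132.

Zhen, J., D. den Hertog, M. Sim. 2018. Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research* **66**(4) 1086–1100.

## A. Proofs Omitted from the Main Text

### A.1. Proof of Theorem 1

**Part (a).** The first three lines of (6) follow from $\mathbb E\tilde s_{t-1}=q_{t-1}m_{t-1}$, from $0\le\tilde x_t\le\tilde s_{t-1}$, and from $C_k\ge\mathbb E$.

For the last line, we show by backward induction that $C_k[\alpha_{jt}\tilde x_t]\le w_{jt}$. At $t=t_j$, equality holds by (3). For $r_j<t\le t_j$, (3) gives

$$C_k[\alpha_{j,t-1}\tilde x_{t-1}]=C_k[\lambda_{jt}\alpha_{jt}\tilde s_{t-1}].$$

If $j\in\mathcal S^-$, the right side is at most $C_k[\alpha_{jt}\tilde x_t]\le w_{jt}=w_{j,t-1}$. If $j\in\mathcal S^+$, then (4) and convexity bound it by

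$$\lambda_{jt}C_k[\alpha_{jt}\tilde x_t]+(1-\lambda_{jt})C_k[b_t(\tilde s_{t-1}-\tilde x_t)]\le w_{j,t-1}.$$

Finally, $\alpha_{jt}m_t\le C_k[\alpha_{jt}\tilde x_t]$.

**Part (b), first bound.** Use policy (8), which is feasible because $\psi_t\ge m_t\ge0$. Define

$$U_{jt}(x)=\alpha_{jt}x-w_{jt},\qquad V_{jt}(s)=\lambda_{jt}\alpha_{jt}s-w_{j,t-1},\qquad M_{jt}=\mathbb E\,e^{U_{jt}(\tilde x_t)/k}.$$

System (6) gives $U_{jt}(m_t)\le0$. By (3),

$$\mathbb E\,e^{V_{jt}(\tilde s_{t-1})/k}=M_{j,t-1},\qquad C_k[a_j\tilde s_{t_j}]-c_j=k\log M_{j,t_j}. \tag{10}$$

*Negative stock terms.* Here $U_{jt}$ is decreasing, $V_{jt}=U_{jt}$, and $U_{jt}(\lfloor m_t\rfloor)\le\bar a$. In particular $M_{j0}\le e^{\bar a/k}$. For $t\ge1$ we have $\tilde x_t\ge\min\{\tilde s_{t-1},\lfloor m_t\rfloor\}$, so

$$U_{jt}(\tilde x_t)\le\max\{V_{jt}(\tilde s_{t-1}),\bar a\}.$$

Thus $M_{jt}\le M_{j,t-1}+e^{\bar a/k}$, and $M_{j,t_j}\le(1+T)e^{\bar a/k}$.

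*Positive stock terms.* At $t=r_j\notin\mathcal D$ we have $\tilde x_t\le m_t$, so $M_{j,r_j}\le1$. For $r_j<t\le t_j$, let

$$\xi_{jt}(s)=\frac{w_{jt}-e_t+b_ts}{\alpha_{jt}+b_t}.$$

At $x=\xi_{jt}(s)$, the quantities $U_{jt}(x)$ and $b_t(s-x)-e_t$ are equal. By (4), their combination with weights $\lambda_{jt}$ and $1-\lambda_{jt}$ is $V_{jt}(s)$. Therefore

$$U_{jt}(\xi_{jt}(s))=b_t(s-\xi_{jt}(s))-e_t=V_{jt}(s). \tag{11}$$

Since $\tilde x_t\le\max\{m_t,\xi_{jt}(\tilde s_{t-1})\}$ and $U_{jt}$ is increasing, we obtain $U_{jt}(\tilde x_t)\le\max\{0,V_{jt}(\tilde s_{t-1})\}$. Thus $M_{jt}\le1+M_{j,t-1}$, and so $M_{jt}\le t+1$ for $r_j\le t\le t_j$.

*Removal terms.* Let $t\in\mathcal D$ and $\tilde R=b_t(\tilde s_{t-1}-\tilde x_t)-e_t$. If $\tilde x_t=\tilde s_{t-1}$, then $\tilde R=-e_t\le0$ by (6). Otherwise the minimum in (8) is over a nonempty set, and $\tilde x_t>\min_j\xi_{jt}(\tilde s_{t-1})-1$. Then (11) gives

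$$\tilde R\le b_t+\max_jV_{jt}(\tilde s_{t-1}),$$

where $j$ ranges over the at most $J$ indices in (8). By (10),

$$\mathbb E\,e^{\tilde R/k}\le1+e^{b_t/k}\sum_jM_{j,t-1}\le e^{\bar a/k}(1+JT).$$

In all three cases, the excess over the budget is at most $\bar a+k\log(1+JT)$.

**Part (b), second bound.** The case $m_0=0$ is immediate, so assume $m_0>0$. Start with $\lfloor m_0\rfloor$ employees. In period $t$, retain each one independently with probability $m_t/(q_{t-1}m_{t-1})$, where $0/0=0$.

An initial member is in the stock at time $t$ with probability $q_tm_t/m_0$, and is removed at time $t$ with probability $(q_{t-1}m_{t-1}-m_t)/m_0$. The mean of each term is therefore within $\bar a$ of its nominal value, which is $a_jq_{t_j}m_{t_j}$ or $b_t(q_{t-1}m_{t-1}-m_t)$. By (6) and $qy\le\rho(y;q)$, the nominal value is at most the budget.

Each term is a sum of $\lfloor m_0\rfloor$ independent variables, each confined to an interval of length $\bar a$. For such a variable, Hoeffding's (1963) lemma states that $C_k$ exceeds the mean by at most $\bar a^2/(8k)$. This gives the excess $\bar a+\bar a^2m_0/(8k)$.

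Choosing the policy with the smaller bound proves (7). □

### A.2. Proof of Proposition 1

Take a feasible solution of the JLS model and an integer $\nu\ge1$. In each pipeline use $\tilde x_0=\lfloor\nu m_0\rfloor$ and $\tilde x_t=\lfloor p_t\tilde s_{t-1}\rfloor$. Evaluate a term backwards using (3). All slopes are at most $\bar a$ in absolute value, so dropping one floor changes $C_k$ by at most $\bar a$. Dropping all floors gives (9). Hence each term has $C_k\le\nu m_0y_0+(T+1)\bar a$, and Corollary 1 shows that $\mathrm{LP}(k)$ is feasible.

For the separation, take $n\ge100$ incumbents, with $n$ divisible by 4. Impose a headcount target and a productivity target:

$$C_k[A\tilde s_2]\le An/4,\qquad C_k[-\tilde s_2]\le-n/12.$$

The policy $\tilde x_1=n$, $\tilde x_2=\min\{\tilde s_1,n/4\}$ meets the first surely. At $k=1$ we have $\rho(-1;1/2)<-0.379$ and $\rho(-1;1/4)<-0.17$. Therefore

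$$C_1[-\tilde s_2]\le\log\big(e^{n\rho(-1;1/2)/4}+e^{n\rho(-1;1/4)}\big)\le-0.094n+\log2\le-n/12.$$

Now consider the JLS model at level $k$. Since $\rho(y;1/2)\ge y/2$, the productivity constraint forces $p_1p_2\ge1/3$. Since $\rho(y;1/2)\ge y-k\log2$, the headcount constraint forces $p_1p_2A-2k\log2\le A/4$. Together these give $k\ge A/(24\log2)>A/17$. □

### A.3. Proof of Proposition 2

Suppose that for every $\delta>0$ such a set $\mathcal K$ exists for arbitrarily large $k$. Put $n=k^2$. The vectors

$$\boldsymbol m=(n,\,n,\,n/2),\qquad\boldsymbol c=(n,\ n/2,\ n\rho(-1;1/2))$$

satisfy (6), and so do their positive multiples. By Theorem 1, $\nu\boldsymbol c+\varepsilon'\mathbf 1$ is attainable for every $\nu\ge1$, with $\varepsilon'$ independent of $\nu$. The zero vector is also attainable. By convexity, $\boldsymbol c+(\varepsilon'/\nu)\mathbf 1\in\mathcal K$. Taking $\nu$ large shows that some policy attains $\boldsymbol c+2\delta k\mathbf 1$.

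Under this policy, let $\tilde u=(\tilde s_2-n/2)/k$ and $\tilde v=(\tilde s_1-n/2)/k$, so that $\tilde u\le\tilde v$. Hoeffding's lemma gives $n\rho(-1;1/2)\le-n/2+k/8$. Hence

$$\mathbb E\tilde x_1\le n+2\delta k,\qquad\mathbb Ee^{\tilde u}\le e^{2\delta},\qquad\mathbb Ee^{-\tilde u}\le e^{1/8+2\delta}.$$

For $\beta\in(0,1)$, let $f(v)=\min_{u\le v}(e^{-u}+\beta e^u)$. This function is positive, convex and nonincreasing. The function

$$h(x)=\mathbb Ef\big((\mathrm{Bin}(x,1/2)-n/2)/k\big)$$

is nonincreasing on the nonnegative integers. It is also convex there, because its second difference is one quarter of an expected second difference of $f$. Jensen's inequality gives

$$e^{2\delta}(e^{1/8}+\beta)\ge\mathbb Ef(\tilde v)=\mathbb Eh(\tilde x_1)\ge h(\lceil n+2\delta k\rceil).$$

Let $k\to\infty$ and then $\delta\downarrow0$. The central limit theorem and Fatou's lemma give $e^{1/8}+\beta\ge\mathbb Ef(\tilde W)$, where $\tilde W\sim\mathcal N(0,1/4)$.

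However, $f(v)\ge e^{-v}+\beta e^v\mathbb 1\{v\le-\tfrac12\log\beta\}$, and $\mathbb Ee^{\pm\tilde W}=e^{1/8}>1$. Hence $\mathbb Ef(\tilde W)>e^{1/8}+\beta$ for small $\beta$, a contradiction. □

### A.4. Proof of Theorem 3

**Construction.** For $\boldsymbol s\ge0$, let $\mathcal X_t(\boldsymbol s)$ be the set of real $\boldsymbol x\ge0$ with $x_i\le s_i$ if $t>o_i$, and $x_i=0$ if $t<o_i$. By (3), $C_k[\tilde z_j\mid\mathcal F_{t_j}]=g_j(\tilde{\boldsymbol s}_{t_j-1},\tilde{\boldsymbol x}_{t_j})$ for a linear function $g_j$.

We construct finite sets $\mathcal A_t$ of functions of the form $\boldsymbol y\cdot\boldsymbol s-\boldsymbol\lambda\cdot\boldsymbol G$, starting from $\mathcal A_T=\emptyset$. Given $\mathcal A_t$, let $\mathcal B_t$ consist of:

- the zero function;
- $g_j(\boldsymbol s,\boldsymbol x)-G_j$, for each $j$ with $t_j=t$;
- $\sum_i\rho(y_i;q_{it})x_i-\boldsymbol\lambda\cdot\boldsymbol G$, for each member of $\mathcal A_t$.

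Consider the linear program

$$\Phi_{t-1}(\boldsymbol s)=\min_{\boldsymbol x\in\mathcal X_t(\boldsymbol s)}\ \max_{\ell\in\mathcal B_t}\ \ell(\boldsymbol s,\boldsymbol x,\boldsymbol G). \tag{12}$$

It is feasible and bounded below by zero, and $(\boldsymbol s,\boldsymbol G)$ enters only its right-hand side. The dual variables are convex weights $\boldsymbol\mu$ on $\mathcal B_t$ and nonnegative multipliers for the bounds $x_i\le s_i$. They range over a pointed polyhedron that does not depend on $(\boldsymbol s,\boldsymbol G)$.

Let $\mathcal A_{t-1}$ be the set of dual objective functions at its vertices. By strong duality, $\Phi_{t-1}$ is their maximum. By weak duality, each of them is at most the corresponding $\boldsymbol\mu$-average of $\mathcal B_t$ on all of $\mathcal X_t(\boldsymbol s)$. Its vector $\boldsymbol\lambda$ is the same average of the vectors $\boldsymbol\lambda$ in $\mathcal B_t$. Inductively, $\boldsymbol\lambda\ge0$, $\sum_j\lambda_j\le1$, and $\lambda_j=0$ when $t_j<t$. Define

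$$\mathcal P=\{(\boldsymbol n,\boldsymbol G):\ \ell(\boldsymbol n,\boldsymbol G)\le0\ \ \forall\ell\in\mathcal A_0\}.$$

**Part (a).** Let $\tilde W_{jt}=C_k[\tilde z_j-G_j\mid\mathcal F_t]$. We claim that every member of $\mathcal B_t$, evaluated along the policy, is at most $\sum_j\lambda_j\tilde W_{jt}$. Equality holds for the first two kinds of members, which settles $t=T$.

Suppose the claim holds for $\mathcal B_{t+1}$. By weak duality, each $\ell\in\mathcal A_t$ satisfies

$$\ell(\tilde{\boldsymbol s}_t,\boldsymbol G)\le\sum_j\lambda_j\tilde W_{j,t+1}. \tag{13}$$

Apply $C_k[\,\cdot\mid\mathcal F_t]$. By (3), the left side becomes the corresponding member of $\mathcal B_t$. By convexity, $C_k[0]=0$ and the tower property, the right side becomes at most $\sum_j\lambda_j\tilde W_{jt}$. This proves the claim.

Applying $C_k$ to (13) at $t=0$ now gives $\ell(\boldsymbol n,\boldsymbol G)\le\sum_j\lambda_j(C_k[\tilde z_j]-G_j)\le0$.

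**Part (b).** In period $t$, solve (12) at the current stock and round a minimizer down. The result lies in $\mathcal X_t(\tilde{\boldsymbol s}_{t-1})$. Let $\sigma$ be the largest $\ell_1$-norm of an $\boldsymbol x$-coefficient vector in $\bigcup_t\mathcal B_t$. At the rounded decision, every member of $\mathcal B_t$ is at most $\Phi_{t-1}(\tilde{\boldsymbol s}_{t-1})+\sigma$. For $1\le t<T$, (3) therefore gives

$$\mathbb Ee^{\Phi_t(\tilde{\boldsymbol s}_t)/k}\le\sum_{\ell\in\mathcal A_t}\mathbb Ee^{\ell(\tilde{\boldsymbol s}_t,\boldsymbol G)/k}\le|\mathcal A_t|\,e^{\sigma/k}\,\mathbb Ee^{\Phi_{t-1}(\tilde{\boldsymbol s}_{t-1})/k}.$$

Similarly, $C_k[\tilde z_j]-G_j\le\sigma+C_k[\Phi_{t_j-1}(\tilde{\boldsymbol s}_{t_j-1})]$. Since $\Phi_0(\boldsymbol n)\le0$, we may take $\Delta^*=T\sigma+k\sum_{t=1}^{T-1}\log|\mathcal A_t|$. □

### A.5. Proof of Proposition 3

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). The input is a set $E$ of $3p$ elements and a family $\mathcal V$ of triples. The question is whether $p$ of the triples partition $E$. We may assume that every element lies in some triple.

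For each $v\in\mathcal V$, create a pipeline of $n$ incumbents with $q_{v1}=1/2$ and $q_{v2}=1$. For each $e\in E$, create a pipeline of $\tilde h_e$ newcomers opening at time 2. The targets are

$$-\tilde s_{v2}-\tilde h_e\le-2n\quad\forall v\in\mathcal V,\ e\in v,\qquad\qquad\sum_e\tilde h_e\le3pn.$$

Let $K=3p+1$ and $f(d)=\log\big((1+e^{d/K})/2\big)$. An *assignment* maps each element to a triple containing it. Let $d_v\le3$ count the elements assigned to $v$, and let $F$ be the maximum of $\sum_vf(d_v)$ over assignments. We show that

$$nF\le\omega\le nF+1+3p\log|\mathcal V|. \tag{14}$$

For the lower bound, fix an assignment. Average its $3p$ incidence constraints and the last constraint with weights $1/K$. The $\tilde h_e$ cancel. By convexity and $\tilde s_{v2}\le\tilde s_{v1}$, every policy has

$$\max_j(C_1[\tilde z_j]-G_j)\ge C_1\Big[\sum_v\frac{d_v(n-\tilde s_{v1})}K\Big].$$

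Given $\mathcal F_1$, the value of $C_1$ on the right is $\sum_v\big[(n-\tilde x_{v1})d_v/K+\tilde x_{v1}f(d_v)\big]$. This is at least $n\sum_vf(d_v)$, because $f(d)\le d/K$.

For the upper bound, retain everyone and put

$$\tilde w_e=\max_{v\ni e}(n-\tilde s_{v1}),\qquad\tilde Z=\frac1K\sum_e\tilde w_e\le n,\qquad\tilde h_e=\lfloor n+\tilde w_e-\tilde Z\rfloor\ge0.$$

Each incidence constraint is exceeded by at most $\tilde Z+1$. The last constraint is exceeded by at most $K\tilde Z-3p\tilde Z=\tilde Z$. Moreover, $\tilde Z$ is the maximum of $\sum_vd_v(n-\tilde s_{v1})/K$ over at most $|\mathcal V|^{3p}$ assignments. Hence $\mathbb Ee^{\tilde Z}\le|\mathcal V|^{3p}e^{nF}$, which proves (14).

Finally, $f(0)=0$, and on $[0,3]$ we have $f''(d)=\operatorname{sech}^2(d/2K)/(4K^2)\ge1/(5K^2)$. Therefore $f(d)\le df(3)/3-1/(5K^2)$ for $d\in\{1,2\}$. If an exact cover exists, then $F=pf(3)$. Otherwise every assignment has some $d_v\in\{1,2\}$, and $F\le pf(3)-1/(5K^2)$.

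A polynomially bounded $n$ makes $n/(5K^2)$ exceed $2+3p\log|\mathcal V|+2P(N+J)n^{1-\eta}$. By (14), the stated approximation of $\omega$ then decides the instance. □

### A.6. Proof of Theorem 4

Write $\rho^k$ to show the dependence of the relay function on $k$. Given a policy that attains $\boldsymbol G$ at level $k$, set

$$m_{it}=\mathbb E\tilde x_{it},\qquad c_{ij}=\rho^k(a_{ij};q_{i,t_j})\,m_{i,t_j}.$$

By (3) and $C_k\ge\mathbb E$, we have $\sum_ic_{ij}\le C_k[\tilde z_j]\le G_j$. The first two lines of (6) hold as in Theorem 1(a), and the third is void. It remains to check the last line at level $\kappa k$.

Fix a pipeline and a term with coefficient $a$, period $t$ and budget $c$. Write $q=q_t$. If $a>0$, then $r_j=t$ because $\mathcal D=\emptyset$. The only inequality is $\rho^{\kappa k}(a;q)m_t\le c$, which holds because $\rho^k$ is nonincreasing in $k$.

If $a<0$, fix $r\le t$ and let $\gamma=q_r\cdots q_t$. The required inequality is

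$$\rho^{\kappa k}(a;\gamma)\,m_r\le\rho^k(a;q)\,m_t.$$

Since $m_t\le m_r\gamma/q$ and $\rho^k(a;q)<0$, it suffices to show that $\rho^{\kappa k}(a;\gamma)/\gamma\le\rho^k(a;q)/q$. Both sides vanish at $a=0$. For $a\le0$, their derivatives in $a$ are, respectively,

$$\frac1{1+(1-\gamma)(e^{|a|/(\kappa k)}-1)}\qquad\text{and}\qquad\frac1{1+(1-q)(e^{|a|/k}-1)}.$$

We have $1-\gamma\le\kappa(1-q)$ by hypothesis, and $\kappa(e^{u/\kappa}-1)\le e^u-1$ for $u\ge0$ by convexity. So the first derivative is at least the second. Integrating over $[a,0]$ gives the inequality.

Thus $\mathrm{LP}(\kappa k)$ is feasible, and Theorem 2(b) supplies the policy. □
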